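# A Short Proof of the Composition Theorem for the Fat-Shattering Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fat-shattering dimension of a continuous composition of bounded function classes is at most a constant times the sum of their dimensions at a finer scale. The known proof rests on the entropy theorem of Mendelson and Vershynin. We give a one-page proof, with explicit constants, that uses only a randomly shifted grid and the Boolean Sauer–Shelah lemma. As an application, we show that the best multiplicative constant for Minkowski sums at scale γ is of order log(1/γ).**

## I. Introduction

A Boolean combination of concept classes cannot have much larger VC-dimension than its components [6], [8], [20]. The reason is a single count. Shattering $n$ points takes $2^n$ different tuples of concepts, and the Sauer–Shelah lemma limits how many tuples there are.

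Asor, Duan and Kontorovich [4] examined what remains of this principle for real-valued functions. Their main positive statement, Theorem 3 of [4], is the following result of Duan.

**Theorem 1** ([4], [9]). *Fix $\gamma>0$, $k\ge2$ and a uniformly continuous $u:[-1,1]^k\to[-1,1]$. There exist $0<\alpha,\beta<\infty$, determined by $u$, $k$ and $\gamma$ alone, such that all classes $\mathcal F_1,\dots,\mathcal F_k$ of functions $\Omega\to[-1,1]$ satisfy*

$$\operatorname{fat}_\gamma(u(\mathcal F_1,\dots,\mathcal F_k))\le\alpha\sum_{i=1}^k\operatorname{fat}_\beta(\mathcal F_i).$$

It is natural to try the Boolean count here, by comparing each function with a grid of thresholds. The obstacle is that a function may come very close to a threshold, and the fat-shattering dimension says nothing about such comparisons. We discard every tuple for which this happens. On a random grid, at least $(3/2)^n$ of the $2^n$ tuples survive on average, and the count works as well with $3/2$ as with $2$.

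Section IV carries out this argument. Section V applies it to Minkowski sums, shows that the resulting $\alpha$ has the right order, and recovers the negative result of [4] on the $V_\gamma$ dimension.

## II. Related work

Vidyasagar [20] showed that continuous composition preserves finiteness of the fat-shattering dimension at all scales. Theorem 1 is quoted in [4] from Duan [9], whose proof passes from dimensions to $L_2$ covering numbers, covers the composed class, and passes back. Its main ingredient is the entropy theorem of Mendelson and Vershynin [14]. That theorem in turn requires a separation lemma for random variables, the construction of a separating tree, a count of shattered "centers", and a random reduction of the domain. Our proof needs none of these steps and no covering numbers.

Later composition results also rest on substantial covering theorems. Attias and Kontorovich [5] treat Lipschitz $u$ through the $L_\infty$ entropy bound of Rudelson and Vershynin [17]. Disambiguation of partial concept classes gives sharper scales [1], [5], but the resulting bounds are superlinear in the dimensions. Alon, Hanneke, Moran and Waknine [3] obtain $L_2$ covers at the optimal scale from sample compression and $\varepsilon$-nets for partial classes.

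The earlier work closest to our method is that of Ben Yaacov [7]. He observes that the Sauer–Shelah lemma applies to those partial concepts that are defined on the whole sample. He also proves, by an induction on Lebesgue measure, a volume version of the lemma [7, Lemma 2.8], which pays an exponential factor for the margin much as we do. From it he derives qualitative closure under continuous maps, by way of Gaussian mean width. His volume lemma could also be made to yield a linear bound. The point of our argument is that no real-valued version of the Sauer–Shelah lemma is needed.

The individual devices we use are classical. The final count is the Boolean one of [6], [8]. Testing subgraphs at random thresholds comes from Pollard's extension [16] of an argument of Dudley [10]. Shifting a grid to avoid boundary effects is familiar from approximation algorithms [13], and applying the Sauer–Shelah lemma to an exponentially large subfamily of sign patterns goes back at least to Elton [12].

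## III. Definitions

Let $\mathcal F$ be a class of real functions on $\Omega$ and let $\gamma>0$. A finite set $S\subseteq\Omega$ is *$\gamma$-fat shattered* by $\mathcal F$, with *witness* $r:S\to\mathbb R$, if every labeling $y\in\{-1,1\}^S$ admits an $f\in\mathcal F$ with

$$y(x)(f(x)-r(x))\ge\gamma\qquad\text{for all }x\in S. \tag{1}$$

We write $\operatorname{fat}_\gamma(\mathcal F)$ for the supremum of the sizes of such sets; it is nonincreasing in $\gamma$. Allowing only constant witnesses defines $V_\gamma(\mathcal F)$, so that $V_\gamma\le\operatorname{fat}_\gamma$ [2].

The class $u(\mathcal F_1,\dots,\mathcal F_k)$ consists of the maps $x\mapsto u(f_1(x),\dots,f_k(x))$ with $f_i\in\mathcal F_i$. The choice $u(a,b)=a+b$ gives the *Minkowski sum* $\mathcal F+\mathcal G$.

A family $\mathcal A$ of subsets of a finite set $U$ *shatters* $B\subseteq U$ if every subset of $B$ equals $A\cap B$ for some $A\in\mathcal A$. We recall the Sauer–Shelah lemma together with its standard proof [15], so that our argument depends on no outside result.

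**Lemma 2** ([18], [19]). *If $\mathcal A$ shatters no set of more than $D$ elements, then $|\mathcal A|\le\sum_{j=0}^D\binom{|U|}{j}$.*

*Proof:* We show by induction that $\mathcal A$ shatters at least $|\mathcal A|$ sets, which is clear if $|\mathcal A|\le1$. Otherwise, split $\mathcal A$ into two nonempty parts according to membership of some element $z$. Neither part shatters a set containing $z$. A set $B$ shattered by either part is shattered by $\mathcal A$, and if both parts shatter $B$, then $\mathcal A$ also shatters $B\cup\{z\}$. So the count for $\mathcal A$ is at least the sum of the counts for the parts. ■

## IV. Compositional properties

We prove Theorem 1 in the following explicit form.

**Theorem 3.** *Let $\gamma>0$, let $k,m$ be positive integers, and suppose that $u:[-1,1]^k\to\mathbb R$ satisfies*

$$\max_i|a_i-b_i|<2/m\quad\Longrightarrow\quad|u(a)-u(b)|<2\gamma. \tag{2}$$

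*Put $\beta=1/(4km)$. Then all classes $\mathcal F_1,\dots,\mathcal F_k$ of functions $\Omega\to[-1,1]$ satisfy*

$$\operatorname{fat}_\gamma(u(\mathcal F_1,\dots,\mathcal F_k))\le5\ln(5km)\sum_{i=1}^k\operatorname{fat}_\beta(\mathcal F_i).$$

A uniformly continuous $u$ satisfies (2) for some $m=m(u,\gamma)$, so Theorem 1 follows in full.

*Proof:* We may assume that $D=\sum_i\operatorname{fat}_\beta(\mathcal F_i)$ is finite. Let $S$ be a set of $n\ge1$ points that is $\gamma$-fat shattered by the composed class, and fix a witness. For each $y\in\{-1,1\}^S$, fix functions $f_i^y\in\mathcal F_i$ such that $u(f_1^y,\dots,f_k^y)$ satisfies (1).

*Step 1: many labelings avoid a random grid.* Independently for each $x\in S$, draw $\theta_x$ uniformly from $[0,2/m)$ and form the $m$-point grid

$$T_x=\left(\theta_x+\tfrac2m\mathbb Z\right)\cap[-1,1).$$

Call $y$ *good* if $|f_i^y(x)-t|\ge\beta$ for all $i$, all $x\in S$ and all $t\in T_x$. A fixed number lies at distance less than $\beta$ from $T_x$ with probability at most $2\beta/(2/m)=1/(4k)$. By a union bound over $i$ and independence over $x$, each $y$ is good with probability at least $(3/4)^n$. We may therefore fix grids for which at least $2^n(3/4)^n=(3/2)^n$ labelings are good.

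*Step 2: the grids distinguish the labelings.* Define

$$U=\{(i,x,t):1\le i\le k,\ x\in S,\ t\in T_x\},\qquad A_y=\{(i,x,t)\in U:f_i^y(x)>t\}.$$

If $y(x)\ne y'(x)$, then by (1) the two composed functions differ at $x$ by at least $2\gamma$. By (2), for some $i$ the values $f_i^y(x)$ and $f_i^{y'}(x)$ differ by at least $2/m$. Call them $a<b$. The interval $[a,b)$ contains some $t\in T_x$, and $(i,x,t)$ lies in exactly one of $A_y$ and $A_{y'}$. Hence the family $\mathcal A=\{A_y:y\text{ is good}\}$ has at least $(3/2)^n$ members.

*Step 3: $\mathcal A$ shatters no set of more than $D$ elements.* Suppose that $\mathcal A$ shatters $B$, and fix $i$. The set $B$ cannot contain both $(i,x,t)$ and $(i,x,t')$ with $t<t'$, because every $A_y$ that contains the second contains the first. So the elements of $B$ with first coordinate $i$ can be written as $(i,x,r_i(x))$, with $x$ ranging over some $S_i\subseteq S$.

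Given $\sigma\in\{-1,1\}^{S_i}$, shattering provides a good $y$ such that, on $S_i$, we have $f_i^y(x)>r_i(x)$ exactly when $\sigma(x)=1$. Since $y$ is good and $r_i(x)\in T_x$,

$$\sigma(x)(f_i^y(x)-r_i(x))\ge\beta\qquad\text{for all }x\in S_i.$$

Thus $|S_i|\le\operatorname{fat}_\beta(\mathcal F_i)$, and $|B|=\sum_i|S_i|\le D$.

*Step 4: counting.* Since $|U|=kmn$, Lemma 2 and the binomial theorem give

$$\left(\frac32\right)^n\le\sum_{j=0}^D\binom{kmn}{j}\le(5km)^D\left(1+\frac1{5km}\right)^{kmn}\le(5km)^De^{n/5}.$$

As $\ln(3/2)>2/5$, taking logarithms yields $n\le5D\ln(5km)$. ■

## V. Minkowski sums

For addition, Theorem 3 reads as follows.

**Corollary 4.** *For classes $\mathcal F,\mathcal G$ of functions $\Omega\to[-1,1]$ and $0<\gamma\le1$,*

$$\operatorname{fat}_\gamma(\mathcal F+\mathcal G)\le5\ln(30/\gamma)\left(\operatorname{fat}_{\gamma/24}(\mathcal F)+\operatorname{fat}_{\gamma/24}(\mathcal G)\right).$$

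*Proof:* Addition satisfies (2) with $k=2$ and $m=\lceil2/\gamma\rceil\le3/\gamma$. Then $5km\le30/\gamma$ and $\beta\ge\gamma/24$. ■

Neither the boundedness assumption nor the logarithm can be removed. The next construction is a scale-sensitive form of the folklore fact that addition does not preserve finite pseudo-dimension. Part (a) contains the negative result [4, Theorem 2].

**Theorem 5.** *Let $\Omega=\{1,2,\dots\}$.*

*(a) There are classes $\mathcal F,\mathcal G$ of real functions on $\Omega$ such that, for every $\gamma>0$, both have $V_\gamma=\operatorname{fat}_\gamma=1$, while $V_\gamma(\mathcal F+\mathcal G)=\infty$.*

*(b) There are classes $\mathcal F,\mathcal G$ of functions $\Omega\to[-1/2,1/2]$ such that both have $\operatorname{fat}_\beta\le1$ for every $\beta>0$, while*

$$V_\gamma(\mathcal F+\mathcal G)\ge\left\lfloor\log_4\frac1{8\gamma}\right\rfloor\qquad\text{for all }0<\gamma\le1/8.$$

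*Proof:* A class that is totally ordered pointwise cannot shatter two points at any scale, since the labelings $(1,-1)$ and $(-1,1)$ require incomparable functions. In both parts, $\mathcal F=\{f_j\}_{j\ge1}$ and $\mathcal G=\{g_j\}_{j\ge1}$ will be pointwise monotone sequences, so their dimensions are at most $1$. Let $b_j(x)\in\{0,1\}$ be the $x$-th least significant binary digit of $j$.

For (a), take $f_j(x)=-j^2$ and $g_j(x)=j^2+jb_j(x)$. Both sequences are unbounded at each point, so their dimensions equal $1$. We have $f_j+g_j=jb_j$, and every pattern of the first $n$ digits occurs for some $j\ge2\gamma$. Hence $\{1,\dots,n\}$ is shattered with constant witness $\gamma$, for every $n$.

For (b), take

$$f_j(x)=-\frac1{2j},\qquad g_j(x)=\frac1{2(j+b_j(x))},\qquad\text{so that}\qquad f_j+g_j=-\frac{b_j}{2j(j+1)}.$$

Let $n=\lfloor\log_4(1/(8\gamma))\rfloor$. Every pattern of the first $n$ digits occurs for some $1\le j\le2^n$, and such $j$ satisfy $2j(j+1)\le4^{n+1}\le1/(2\gamma)$. Hence $\{1,\dots,n\}$ is shattered with constant witness $-\gamma$. ■

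**Remark 6.** Part (b) forces $\alpha=\Omega(\log(1/\gamma))$ for sums, however small $\beta$ is taken, which matches Corollary 4. In particular, the constant $\alpha$ in [4, Corollary 4] must be allowed to depend on $\gamma$. The growth of $\alpha$ with $k$ in Theorem 3 is also necessary, since $k$-fold unions of a class of VC-dimension $d$ can have VC-dimension $\Omega(dk\log k)$ [11].

## VI. Conclusion

The composition theorem for the fat-shattering dimension follows from the same count as its Boolean counterpart, once the tuples that come near a random grid are discarded. The proof also gives the explicit dependence of $\alpha$ and $\beta$ on $u$, $k$ and $\gamma$ that [4] asks about.

Theorem 1 leaves the scale $\beta$ unspecified, and we have not optimized it. For the $k$-fold maximum our $\beta$ is of order $\gamma/k$, whereas the entropy theorems give order $\gamma/\sqrt k$, or a scale independent of $k$ at the price of a higher power of the logarithm [5], [9]. It would be interesting to reach those scales by an equally short argument.

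## References

[1] Shashaank Aiyer, Yishay Mansour, Shay Moran, Han Shao, and Tom Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

[2] Noga Alon, Shai Ben-David, Nicolò Cesa-Bianchi, and David Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 44(4):615–631, 1997.

[3] Noga Alon, Steve Hanneke, Shay Moran, and Tom Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[4] Ohad Asor, Hubert Haoyang Duan, and Aryeh Kontorovich. On the additive properties of the fat-shattering dimension. *IEEE Trans. Neural Netw. Learn. Syst.*, 25(12):2309–2312, 2014.

[5] Idan Attias and Aryeh Kontorovich. Fat-shattering dimension of $k$-fold aggregations. *J. Mach. Learn. Res.*, 25:1–29, 2024.

[6] Eric B. Baum and David Haussler. What size net gives valid generalization? *Neural Comput.*, 1(1):151–160, 1989.

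[7] Itaï Ben Yaacov. Continuous and random Vapnik-Chervonenkis classes. *Israel J. Math.*, 173:309–333, 2009. arXiv:0802.0068.

[8] Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 36(4):929–965, 1989.

[9] Hubert Haoyang Duan. Bounding the fat shattering dimension of a composition function class built using a continuous logic connective. *Waterloo Math. Rev.*, 2(1):4–20, 2012. arXiv:1105.4618.

[10] Richard M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 6(6):899–929, 1978.

[11] David Eisenstat and Dana Angluin. The VC dimension of $k$-fold union. *Inf. Process. Lett.*, 101(5):181–184, 2007.

[12] John Elton. Sign-embeddings of $\ell_1^n$. *Trans. Amer. Math. Soc.*, 279(1):113–124, 1983.

[13] Dorit S. Hochbaum and Wolfgang Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 32(1):130–136, 1985.

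[14] Shahar Mendelson and Roman Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 152(1):37–55, 2003.

[15] Alain Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris, 1985.

[16] David Pollard. *Convergence of Stochastic Processes*. Springer-Verlag, 1984.

[17] Mark Rudelson and Roman Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 164(2):603–648, 2006.

[18] Norbert Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13:145–147, 1972.

[19] Saharon Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.*, 41:247–261, 1972.

[20] Mathukumalli Vidyasagar. *A Theory of Learning and Generalization*. Springer-Verlag, London, 1997.
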